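# Optimal Rates of the ITEM and TMM ODEs via a Frictionless Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ushiyama, Sato and Matsuo (2024) used a continuous performance estimation problem to obtain convergence rates for the ordinary differential equation (ODE) models of the information-theoretic exact method (ITEM) and the triple momentum method (TMM). We give a short proof of their two theorems, with the same constants and parameter ranges. After a dilation of space and a change of clock, both models become one equation, which describes a frictionless particle in a potential that decreases with time. The optimal rates state that this particle does not gain energy. The proof uses two differentiations of a product and the tangent inequality for convex functions.

## 1 Introduction

This paper concerns continuous-time methods for the convex problem

$$\underset{x\in\mathbb{R}^d}{\text{minimize}}\ f(x).$$

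As the step size tends to zero, several of the fastest first-order methods approach an ODE of the form

$$\ddot x(t)+\alpha(t)\dot x(t)+2\nabla f(x(t))=0,\qquad \dot x(0)=0. \tag{1}$$

For $\mu$-strongly convex $f$, the damping $\alpha=3\sqrt\mu$ models TMM (Van Scoy et al., 2018), and $\alpha=3\sqrt\mu\coth(\sqrt\mu t)$ models ITEM (Taylor & Drori, 2022). Both models are given in (Kim & Yang, 2023).

The main result of (Ushiyama et al., 2024) is the pair of Theorems 3.1 and 3.3 of that report, which supply all the rates marked as new in its summary table. Each theorem contains two inequalities. The *critical* one concerns the TMM or ITEM ODE itself, and the *subcritical* one bounds $f-f^\star$ under weaker damping. The existing proofs either construct a feasible point of a dual problem, or start from a given Lyapunov function and check that the unwanted terms in its derivative cancel.

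Here we simplify the equation before estimating anything. In suitable variables the friction in (1) disappears, and the ordinary mechanical energy gives the result.

### 1.1 Contributions

**One frictionless equation.** The TMM and ITEM ODEs are both $y''=-2\nabla g(y/A)$. Here $g$ is the objective with its quadratic part removed, and $A$ is an increasing quadratic function of the new time.

**One short proof of all four inequalities.** Section 2 contains the argument, and Section 3 matches the constants. No result from the literature is used.

The inequalities are not new, and in the critical cases our energy equals the known Lyapunov function. Our contribution is the derivation, in which that function need not be found beforehand and its monotonicity takes one line.

### 1.2 Notations and settings

The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The class $\mathcal F_{\mu,\infty}$ consists of the differentiable functions $f$ for which $f-\frac\mu2\|\cdot\|^2$ is convex. We fix a minimizer $x^\star$ and put $f^\star=f(x^\star)$. Since $\alpha$ may be singular at $0$, a solution of (1) means a function in $C^1([0,T])\cap C^2((0,T])$ that satisfies the equation for $t>0$.

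At $\sigma=0$, the expressions $\sinh(\sigma t)/\sigma$ and $\sigma\coth(\sigma t)$ stand for their limits $t$ and $1/t$.

### 1.3 Related works

#### 1.3.1 Lyapunov functions and performance estimation

Su et al. (2014) analyzed the ODE with damping $3/t$ through a Lyapunov function, and Wilson et al. (2021) developed this approach for convex and strongly convex objectives. Aujol et al. (2022) obtained the function-value rate $\mathrm O(\mathrm e^{-2\sqrt\mu t})$ for a heavy-ball equation that, in the time scale of (1), is the TMM ODE. Performance estimation was introduced by Drori & Teboulle (2014) and carried over to continuous time by Kim & Yang (2023).

Working with the shifted objective $f-f^\star-\frac\mu2\|x-x^\star\|^2$ is an established idea, which we borrow. See (Zhou et al., 2020; Kim & Yang, 2023; Chen & Xu, 2025).

#### 1.3.2 Changes of variables

Two works are closest to ours in method. Diakonikolas & Jordan (2021) derive accelerated dynamics for convex functions from a Hamiltonian whose potential is the perspective $\tau f(y/\tau)$. In Euclidean space this is, up to scaling, the case $\mu=0$ of our equation. Suh et al. (2022) obtain Lyapunov functions from conservation laws in dilated coordinates.

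Our additional observation is that a *quadratic* dilation factor accounts exactly for strong convexity and produces the TMM and ITEM ODEs. We have not seen this stated elsewhere. The substitution itself is an instance of the classical Kummer–Liouville transformation of second-order linear ODEs. The dilation by $\sinh^2(\sqrt\mu t)$, without the change of clock, also appears in (Ushiyama, 2025), where it is used to bound $\|x-x^\star\|$ after the Lyapunov inequality has been proved.

### 1.4 Brief review of existing proofs

Appendix B of (Ushiyama et al., 2024) proves all four inequalities. It relaxes a performance estimation problem, integrates the Lagrangian by parts, and satisfies the resulting differential and matrix inequalities by an ansatz. Appendix F of the same report reproves the two critical inequalities by separate Lyapunov computations.

The shortest earlier proof we know for the ITEM ODE is Lemma 1 of (Ushiyama, 2025). It takes the Lyapunov function from that report, passes to a first-order system with hyperbolic coefficients, and cancels the cross terms in the derivative. It treats the critical inequality. Zhou (2026) performs a term-by-term verification for a Riemannian family with additional damping. For an autonomous flow of TMM type, Chen & Xu (2025, Lemma 4.1) have a short identity for the shifted objective. It is comparable in length to our argument for that one case.

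In the proof below there is no dual problem or supplied Lyapunov function. In the critical cases no cross terms between position and velocity arise, and the hyperbolic functions enter only as solutions of $\ddot s=\sigma^2s$.

### 1.5 Key ODE models and summary

Table 1 lists the two models, together with their convex counterpart, the ODE of the optimized gradient method (OGM). In each row $\alpha=3\dot s/s$ and $\ddot s=\mu s$. These two relations are what removes the friction.

Table 1: The scale function $s$, and the dilation $A=s^2$ in terms of the clock $\tau=\int_0^t s$.

| ODE | $\alpha(t)$ | $s(t)$ | $A$ |
|---|---|---|---|
| OGM ($\mu=0$) | $3/t$ | $t$ | $2\tau$ |
| TMM | $3\sqrt\mu$ | $\mathrm e^{\sqrt\mu t}$ | $(1+\sqrt\mu\,\tau)^2$ |
| ITEM | $3\sqrt\mu\coth(\sqrt\mu t)$ | $\sinh(\sqrt\mu t)/\sqrt\mu$ | $2\tau+\mu\tau^2$ |

## 2 Frictionless form of the ODE

By translation, we may assume $x^\star=0$ and $f^\star=0$. For $0\le\nu\le\mu$, put $f_\nu:=f-\frac\nu2\|\cdot\|^2$. This function is convex, and both it and its gradient vanish at $0$. The tangent inequalities at $0$ and at $u$ therefore give

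$$0\le f_\nu(u)\le\langle\nabla f_\nu(u),u\rangle. \tag{2}$$

For $\mu>0$ we also have

$$f_\nu=\Big(1-\frac\nu\mu\Big)f+\frac\nu\mu f_\mu\ \ge\ \Big(1-\frac\nu\mu\Big)f. \tag{3}$$

### 2.1 Removing the friction

Let $s$ be smooth on $[0,T]$, with $s>0$ and $\dot s>0$ on $(0,T]$. A prime will denote $\frac1s\frac{\mathrm d}{\mathrm dt}$, which is differentiation with respect to $\tau=\int_0^ts$. Set

$$A:=s^2,\qquad y:=Ax.$$

Then $A'=2\dot s>0$, and the product rule gives

$$y'=s\dot x+2\dot s x,\qquad y''=\ddot x+3\frac{\dot s}{s}\dot x+2\frac{\ddot s}{s}x. \tag{4}$$

Hence, if $\alpha=3\dot s/s$ and $\ddot s=\nu s$, the ODE (1) becomes

$$y''=-2\nabla f_\nu(x). \tag{5}$$

This is Newton's law for a particle of mass $1/2$ in the potential $Af_\nu(y/A)$.

### 2.2 Energy of the particle

The sum of the potential and kinetic energies is

$$E_\nu:=Af_\nu(x)+\tfrac14\|y'\|^2. \tag{6}$$

By (4), it extends continuously to $t=0$. For any $s$ as above and any $\nu\in[0,\mu]$, inequality (2) yields

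$$\big(Af_\nu(x)\big)'=A'f_\nu(x)+\langle\nabla f_\nu(x),Ax'\rangle\le\langle\nabla f_\nu(x),A'x+Ax'\rangle=\langle\nabla f_\nu(x),y'\rangle .$$

Adding the derivative of the kinetic energy, we get

$$E_\nu'\le\tfrac12\big\langle y''+2\nabla f_\nu(x),\,y'\big\rangle. \tag{7}$$

In particular, $E_\nu$ is nonincreasing whenever (5) holds.

### 2.3 Reading off the rate

Let $\alpha=3\sigma\coth(\sigma t)$ with $0\le\sigma\le\sqrt\mu$. Then (5) holds with $s=\sinh(\sigma t)/\sigma$ and $\nu=\sigma^2$. Since $s(0)=0$ and $\dot s(0)=1$, the initial energy is $\|x(0)\|^2$. Dividing $E_\nu(T)\le E_\nu(0)$ by $s(T)^2$ gives

$$f_{\sigma^2}(x(T))+\frac14\big\|\dot x(T)+2\sigma\coth(\sigma T)\,x(T)\big\|^2\le\frac{\sigma^2}{\sinh^2(\sigma T)}\|x(0)\|^2. \tag{8}$$

At $\sigma=\sqrt\mu$ this is the rate of the ITEM ODE.

### 2.4 Extending to constant damping

The TMM ODE is handled in the same way with $s=\mathrm e^{\sqrt\mu t}$. To cover the whole family $\alpha=\sigma+2\mu/\sigma$ with $\sqrt{2\mu}\le\sigma\le2\sqrt\mu$ and $\mu>0$, we let some friction remain. Put

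$$s=\mathrm e^{\sigma t/2},\qquad \kappa:=2\mu-\frac{\sigma^2}2\in[0,\mu].$$

Then $3\dot s/s=\alpha-\kappa/\sigma$ and $2\ddot s/s=2\mu-\kappa$. Also $y'=s(\dot x+\sigma x)$ and $A'=\sigma s$. So (1) and (4) give

$$y''=-2\nabla f_\mu(x)-\frac{\kappa}{A'}\,y'. \tag{9}$$

Dropping $\|Ax'\|^2$ from $\|y'\|^2=\|A'x+Ax'\|^2$ shows that $\|y'\|^2\ge A'\,(A\|x\|^2)'$. Thus (7) and (9) imply

$$E_\mu'\le-\frac{\kappa}{2A'}\|y'\|^2\le-\frac\kappa2\big(A\|x\|^2\big)'.$$

Therefore $E_{\mu-\kappa}=E_\mu+\frac\kappa2A\|x\|^2$ is nonincreasing. Its initial value is $f(x(0))+\frac\mu2\|x(0)\|^2$, because $y'(0)=\sigma x(0)$ and $\kappa/2+\sigma^2/4=\mu$. Dividing by $A(T)=\mathrm e^{\sigma T}$ gives

$$f_{\mu-\kappa}(x(T))+\frac14\big\|\dot x(T)+\sigma x(T)\big\|^2\le \mathrm e^{-\sigma T}\Big(f(x(0))+\frac\mu2\|x(0)\|^2\Big). \tag{10}$$

## 3 Main results via the frictionless form

We now restore $x^\star$ and $f^\star$. The two theorems carry the same numbers as in (Ushiyama et al., 2024).

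### 3.1 For strongly convex functions

**Theorem 3.1** (Ushiyama et al., 2024). *Suppose that $\mu>0$, that $f\in\mathcal F_{\mu,\infty}$, and that $x$ solves (1) on $[0,T]$, $T\ge0$, with constant damping $\alpha=\sigma+2\mu/\sigma$. For $\sigma=2\sqrt\mu$,*

$$
\begin{aligned}
&f(x(T))-f^\star-\frac\mu2\|x(T)-x^\star\|^2+\mu\Big\|x(T)-x^\star+\frac{\dot x(T)}{2\sqrt\mu}\Big\|^2\\
&\qquad\le \mathrm e^{-2\sqrt\mu T}\Big(f(x(0))-f^\star+\frac\mu2\|x(0)-x^\star\|^2\Big).
\end{aligned}\tag{11}
$$

*For $\sqrt{2\mu}\le\sigma<2\sqrt\mu$,*

$$
\begin{aligned}
&f(x(T))-f^\star+\frac{\mu}{2(4\mu-\sigma^2)}\big\|\sigma(x(T)-x^\star)+\dot x(T)\big\|^2\\
&\qquad\le\frac{2\mu}{4\mu-\sigma^2}\,\mathrm e^{-\sigma T}\Big(f(x(0))-f^\star+\frac\mu2\|x(0)-x^\star\|^2\Big).
\end{aligned}\tag{12}
$$

*Proof.* If $\sigma=2\sqrt\mu$, then $\kappa=0$ and (10) is (11). Otherwise $0<\kappa\le\mu$, and (3) gives $f_{\mu-\kappa}\ge(\kappa/\mu)f$. Insert this in (10) and multiply by $\mu/\kappa=2\mu/(4\mu-\sigma^2)$. ∎

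**Remark 3.2.** Each end of the parameter range has a direct meaning. The condition $\sigma\le2\sqrt\mu$ says that the remaining friction in (9) is nonnegative. The condition $\sigma\ge\sqrt{2\mu}$ says that $\mu-\kappa\ge0$, as (3) requires.

### 3.2 For both convex and strongly convex functions

**Theorem 3.3** (Ushiyama et al., 2024). *Suppose that $f\in\mathcal F_{\mu,\infty}$ and that $x$ solves (1) on $[0,T]$, $T>0$, with damping $\alpha(t)=3\sigma\coth(\sigma t)$. For $\sigma=\sqrt\mu$,*

$$
\begin{aligned}
&f(x(T))-f^\star-\frac\mu2\|x(T)-x^\star\|^2+\mu\coth^2(\sqrt\mu T)\Big\|x(T)-x^\star+\frac{\tanh(\sqrt\mu T)}{2\sqrt\mu}\dot x(T)\Big\|^2\\
&\qquad\le\frac{\mu}{\sinh^2(\sqrt\mu T)}\|x(0)-x^\star\|^2.
\end{aligned}\tag{13}
$$

*For $0\le\sigma<\sqrt\mu$,*

$$
\begin{aligned}
&f(x(T))-f^\star+\frac{\mu}{4(\mu-\sigma^2)}\big\|2\sigma\coth(\sigma T)(x(T)-x^\star)+\dot x(T)\big\|^2\\
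&\qquad\le\frac{\mu}{\mu-\sigma^2}\,\frac{\sigma^2}{\sinh^2(\sigma T)}\|x(0)-x^\star\|^2.
\end{aligned}\tag{14}
$$

*Proof.* If $\sigma=\sqrt\mu$, then (8) is (13). Otherwise (3) gives $f_{\sigma^2}\ge(1-\sigma^2/\mu)f$. Insert this in (8) and multiply by $\mu/(\mu-\sigma^2)$. ∎

We omit $T=0$ only because the coefficients are undefined there. The undivided inequality $E_{\sigma^2}(T)\le E_{\sigma^2}(0)$ holds for all $T\ge0$. The convex case $\mu=\sigma=0$ is included, with $s=t$, and needs no limiting argument.

Appendix A records two by-products that are not needed above: equality cases for (11) and (13), and the function-value rate at critical damping.

## 4 Discussions and conclusions

**What makes the proof shorter.** In the original variables, the damping, the time weights and the strong convexity parameter all enter the derivative of the Lyapunov function, where they must cancel. Identity (4) settles their relation at the level of the linear equation, before any inner product is formed. What remains is that the potential $Af_\nu(y/A)$ does not increase with $A$, which is true for every convex function vanishing at $0$. A second saving is independent of the change of variables. By (3), the subcritical bound (14) follows from the critical bound for the smaller modulus $\sigma^2$, so it needs no certificate of its own.

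**Where the hyperbolic damping comes from.** The energy decreases along $y''=-2\nabla f_\mu(y/A)$ for every positive increasing $A$. With $x^\star$ restored, this equation reads

$$Ax''+2A'x'+(A''-2\mu)(x-x^\star)+2\nabla f(x)=0.$$

An optimization method cannot use $x^\star$, and $x^\star$ drops out exactly when $A''=2\mu$. Since $A''=2\ddot s/s$, this is the condition $\ddot s=\mu s$. Its increasing exponential solution gives TMM, and its solution with $s(0)=0$ gives ITEM.

**What is not covered.** Ushiyama et al. (2024) also treat gradient norms and ODEs with shifted gradients by their framework. We have not reproved those results, and we make no claim about discrete methods.

## A Further consequences of the frictionless form

Let $\mu>0$, $x^\star=0$ and $f^\star=0$, and take $s$ from the TMM or ITEM row of Table 1.

### A.1 Equality in the critical bounds

For $f=\frac\mu2\|\cdot\|^2$ we have $f_\mu=0$, so (5) describes a free particle. Its energy is constant, and hence (11) and (13) are equalities for every $T>0$. Solving $y=y(0)+\tau y'(0)$ for $x$ gives

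$$x(t)=\big(2\mathrm e^{-\sqrt\mu t}-\mathrm e^{-2\sqrt\mu t}\big)x(0)\quad\text{(TMM)},\qquad x(t)=\frac{x(0)}{\cosh^2(\sqrt\mu t/2)}\quad\text{(ITEM)}.$$

### A.2 Function values at critical damping

The constants in (12) and (14) diverge as $\sigma$ approaches its critical value. The function value nevertheless decays at the critical rate. This is due to Aujol et al. (2022) for constant damping, and to Ushiyama (2025, Theorem 2) for the ITEM ODE, in a slightly sharper form than below. In our variables their argument says that a bound on the speed bounds the displacement.

Put $c:=2\sqrt{E_\mu(0)/\mu}$. Since $f_\mu\ge0$, we have $\|y'\|\le c\sqrt\mu$. In both rows $\sqrt\mu\,s\le\dot s$, so

$$\|\dot y\|=s\|y'\|\le c\,\dot s.$$

Moreover $\|y(0)\|\le c\,s(0)$. For ITEM both sides vanish, and for TMM this follows from $E_\mu(0)\ge\mu\|x(0)\|^2$. Integration gives $\|y\|\le cs$, that is, $s\|x\|\le c$. Consequently

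$$s^2f(x)=s^2f_\mu(x)+\frac\mu2s^2\|x\|^2\le E_\mu(0)+\frac\mu2c^2=3E_\mu(0).$$

Thus $f(x(T))-f^\star=\mathrm O(\mathrm e^{-2\sqrt\mu T})$ for both ODEs, with no Lipschitz assumption on $\nabla f$.
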